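\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\Pup}{\overline{\Pi}}
\newcommand{\Plo}{\underline{\Pi}}

\title{The Cost of Imbalance in Strategic Dynamic Pricing\\ with Network Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist commits to one price per round, and forward-looking buyers, who benefit from earlier purchases, choose when to buy. In a block model, Makhdoumi, Malekian, and Ozdaglar gave conditions under which a linear price sequence turns a constant fraction of the total network weight into revenue, and argued that degree imbalance helps the seller. We determine how far such a guarantee extends. We consider $m$ blocks of equal size, non-negative network effects, and i.i.d.\ valuations with a fixed continuous distribution on $[0,1]$, as the number of buyers tends to infinity. The loss factor of a network is its total weight divided by the revenue that it adds. We show that the worst-case loss factor is $\Theta(1)$ on regular networks, $\Theta(\log m)$ on symmetric networks, $\Theta(\log^2 m/\log\log m)$ on balanced networks, and $\Theta(m)$ in general. If the in-degree and out-degree of each block differ by at most a fixed factor $\kappa>1$, it is $\exp(\sqrt{\ln\kappa\,\ln m}\pm O(\log\log m))$. Thus any fixed amount of imbalance makes the worst-case loss exceed every power of $\log m$. The guarantees use two prices and hold in every equilibrium. The matching examples hold for every fixed number of rounds, every price sequence, and every equilibrium. Block-specific prices lose only a constant factor on every network, so the same rates give the worst-case value of price discrimination.
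\end{abstract}

\section{Introduction}
When a product improves with use, its seller wants influential customers to buy early, so that she can charge the others more later. If everyone faces the same prices, her only way to discourage waiting is to commit to a price increase. The increase has to be large enough to move the influential customers, and small enough that those whom they influence are willing to wait and pay it. Whether both requirements can be met depends on the network.

\citet{MMO} study this problem for a large population divided into blocks. Under an assumption that keeps the equilibrium interior, they derive a linear price sequence whose revenue exceeds the static monopoly revenue by a constant fraction of the total network weight. For weakly tied blocks, they argue from a second-order expansion that imbalance between in-degrees and out-degrees raises revenue. They also derive prices for a seller who can discriminate between blocks.

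In this paper, we ask how much revenue the network effects can be guaranteed to add when that assumption is dropped. We keep the model, with $m$ blocks of equal size, a fixed continuous valuation distribution, and the number of buyers tending to infinity. The \emph{loss factor} of a network is its total weight divided by the revenue that it adds under anonymous prices. Our main results determine the largest loss factor in each of the following classes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Networks on $m$ blocks & Worst-case loss factor\\
\hline
regular (all in-degrees and out-degrees equal) & $\Theta(1)$\\
symmetric & $\Theta(\log m)$\\
balanced (in-degree $=$ out-degree at each block) & $\Theta(\log^2 m/\log\log m)$\\
in- and out-degree within a fixed factor $\kappa>1$ & $\exp\big(\sqrt{\ln\kappa\,\ln m}\pm O(\log\log m)\big)$\\
arbitrary & $\Theta(m)$\\
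\hline
\end{tabular}
\end{center}
Each upper bound is achieved with two prices in the seller's worst equilibrium. Each lower bound holds when the seller chooses any fixed number of rounds, any prices (including negative ones), and her favorite equilibrium. For a given total weight, therefore, imbalance can improve on a regular network by at most a constant factor, while an imbalance of one percent can cost more than any power of $\log m$.

The lower bounds come from strategic delay. A group whose members benefit strongly from one another buys only as fast as the price rises. Suppose a second group benefits from the first, but less per buyer. Then its benefit grows more slowly than the price, and waiting for it does not pay. The total weight from the first group to the second can be enormous, provided that the second group is much larger. We chain such groups together. Imbalance lets the weight grow by a factor $\kappa$ at each step, and the ratio of consecutive group sizes must grow with it. A chain that rises for $\ell$ steps and falls for $\ell$ steps then uses about $\kappa^{\ell^2}$ blocks and wastes weight about $\kappa^{\ell}$. This gives the rate $\exp(\sqrt{\ln\kappa\ln m})$.

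The upper bounds show that every network with low revenue is layered in a similar way. From two-round equilibria at different prices we build an ordering of the blocks in which little weight points to earlier blocks or stays within one scale. The degree conditions then bound the remaining weight.

\subsection{Related Literature}
The closest work is \citet{MMO}, from which we take the model and the notions of balance and imbalance. We compare our results with theirs in Sections~\ref{sec:prelim} and~\ref{sec:imbalance}. To our knowledge, worst-case bounds of the kind above were not known in this model.

\subsubsection{Network Externalities and Price Discrimination}
\citet{CBO} study static pricing of a divisible good, and bound the value of knowing the network in terms of its asymmetry. \citet{FG} study discrimination based on influence and susceptibility. \citet{HMW} find that discrimination often has little value in large random networks. \citet{FKLP} and \citet{EEF} prove approximation and hardness results for goods that also benefit non-owners. Buyers do not choose their purchase time in these papers.

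Without externalities, discrimination among $K$ markets can raise profit by a factor $K$ \citep{MS,BCW}. This requires the markets to have different demand curves, whereas our blocks have the same size and the same valuation distribution. If the network benefit of each block were exogenous, a common markup would lose only a harmonic factor, as in the folklore equal-revenue example. We use that example as one component of our constructions. The use of equal flow across cuts to compare the forward and backward edges of an ordering is familiar from work on Eulerian digraphs \citep{HMSSY}.

\subsubsection{Strategic Buyers}
\citet{Anari} study committed prices for a continuum of strategic buyers with historical externalities. They treat existence and uniqueness of equilibria, and give approximation schemes for a single buyer type and for a linear model. Delay caused by complementarities is studied by \citet{Gale}. \citet{HMS} and \citet{Akh} consider myopic buyers, with personal and public prices respectively. The random cut in our Proposition~\ref{prop:disc} is the influence-and-exploit idea of \citet{HMS}. The two-round equilibrium conditions resemble those of the local public goods game of \citet{BK}.

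\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$, and $H_m=\sum_{h=1}^m 1/h$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. In a non-negative matrix $W$, the entry $W_{hk}$ is the weight of the edge with tail $k$ and head $h$. Loops are allowed. We let $\din_h=\sum_k W_{hk}$ and $\dout_h=\sum_k W_{kh}$, and write $\din(S)$ and $\dout(S)$ for the sums of these degrees over a set $S$. The weight from $S$ to $S'$ is $W(S\to S')=\sum_{k\in S,\,h\in S'}W_{hk}$. To \emph{join $S$ to $S'$ with weight $f$} is to set $W_{hk}=f/(|S||S'|)$ for all $k\in S$ and $h\in S'$. In our constructions, unspecified entries are zero.

\subsection{Outline}
Section~\ref{sec:model} gives the model. Sections~\ref{sec:prelim} and~\ref{sec:structure} develop the properties of equilibria that we need. Section~\ref{sec:main} treats regular, symmetric, balanced, and arbitrary networks, and Section~\ref{sec:imbalance} treats bounded imbalance. Section~\ref{sec:disc} turns to price discrimination, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

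\section{Model Description}\label{sec:model}
There are $n$ buyers, divided into $m\ge2$ blocks $G_1,\dots,G_m$ of size $n/m$. Their private valuations $v_i$ are independent, with a common continuous distribution function $F$ on $[0,1]$. The network is a non-zero matrix $E\in\mathbb{R}_+^{m\times m}$. For distinct buyers $i\in G_h$ and $j\in G_k$, let $g_{ij}=E_{hk}/n$.

The seller has unlimited supply at zero cost. She commits to prices $\mathbf p=(p_1,\dots,p_T)\in\mathbb{R}^T$, which are the same for all buyers and do not depend on the history. We number rounds forward in time. In each round, the remaining buyers observe all earlier purchases and simultaneously decide whether to buy. A buyer $i$ who buys in round $t$ leaves with utility
\begin{equation}
v_i-p_t+Z_i,\qquad Z_i=\sum_{j\ne i}g_{ij}\one\{j\text{ bought before round }t\}.
\end{equation}
We call $Z_i$ her \emph{network term}. A buyer who never buys has utility zero, and we then set $Z_i=0$.

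By an \emph{equilibrium} we mean any perfect Bayesian equilibrium of this finite game, possibly mixed or asymmetric.\footnote{Equilibria exist for $T=2$. Behavior in round 2 is myopic. Given the first-round purchase probabilities of the others, buyer $i$'s advantage $D(v_i)$ from buying in round 1 is continuous in these probabilities and in $v_i$. Her best replies give the purchase probabilities in $[\mathbb P(D>0),\mathbb P(D\ge0)]$, and Kakutani's theorem applies.} Let $\mathcal R_n(\mathbf p)$ be the set of values of the expected revenue per buyer over all equilibria. Fix a maximizer $p^*$ of $p(1-F(p))$, and let
\[
q=1-F(p^*)>0,\qquad r=p^*q .
\]
Without network effects the optimal revenue per buyer is $r$. We measure what the network adds in two ways.

\begin{definition}
The \emph{optimal gain} and the \emph{two-price gain} of $E$ are
\begin{align*}
\Pup(E)&=\sup_{T\ge1}\ \limsup_{n\to\infty}\ \sup_{\mathbf p\in\mathbb R^T}\ \sup\mathcal R_n(\mathbf p)-r,\\
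\Plo(E)&=\sup_{\Delta>0}\ \liminf_{n\to\infty}\ \inf\mathcal R_n(p^*,p^*+\Delta)-r .
\end{align*}
\end{definition}
We have $\Plo\le\Pup$. We prove guarantees for $\Plo$ and impossibility results for $\Pup$, so our results do not depend on how equilibria are selected.

We work with the normalized matrix $W=E/m^2$, and all degrees refer to $W$. The network term of a buyer in $G_h$ is at most $m\din_h$. The average of this bound over all buyers is the \emph{total weight}
\[
w(E)=\sum_{h,k}W_{hk}.
\]
The loss factor of $E$ is $w(E)/\Pup(E)$.

\begin{definition}
A network is \emph{regular} if $\din_h=\dout_h=w(E)/m$ for all $h$, and \emph{symmetric} if $E_{hk}=E_{kh}$ for all $h,k$. For $\kappa\ge1$, it is \emph{$\kappa$-balanced} if $\dout_h\le\kappa\din_h$ and $\din_h\le\kappa\dout_h$ for all $h$. It is \emph{balanced} if it is $1$-balanced.
\end{definition}

\section{Preliminary Characterizations}\label{sec:prelim}
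The seller can gain only from network benefits that buyers actually receive. This follows from the optimality of a posted price for a single buyer \citep{Myerson,RZ}.

\begin{lemma}\label{lem:pay}
In every equilibrium, the expected payment of buyer $i$ is at most $r+\Ex[Z_i]$. This remains true if different blocks face different prices. In particular, $\Pup(E)\le w(E)$.
\end{lemma}

The revenue found by \citet{MMO} matches this bound up to a constant factor. Let $\Psi=1/(\one^\top E^{-1}\one)$. Their Theorem~2 gives the revenue
\[
\max_p\Big\{p(1-F(p))+\tfrac{T-1}{2T}\,\Psi\,(1-F(p))^2\Big\}\ \ge\ r+\tfrac{T-1}{2T}\,q^2\,\Psi .
\]
For equal blocks, their Assumption~1 includes the inequality
\begin{equation}\label{eq:assump}
mE^{-1}\one\le(\one^\top E^{-1}\one)\one .
\end{equation}
The two sides of Eq.~\eqref{eq:assump} have the same sum of entries, so they must be equal. Hence the assumption forces all in-degrees to be equal, and then $\Psi=w(E)$.\footnote{Consequently their Lemma~2, which asserts the assumption for $E=I+\delta C$, requires $C$ to have equal row sums. The proof of their Theorem~2 uses Eq.~\eqref{eq:assump} only with an extra factor $T/(T-1)$ on the right, and for fixed $T$ this weaker inequality does hold for small $\delta$. None of our proofs relies on these results.}

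For a general network we must allow blocks that do not buy in every round. The next lemma does so for two rounds.

\begin{lemma}\label{lem:two}
Suppose that each block $h$ faces the prices $(p^*,p^*+\Delta_h)$, where $\Delta_h\ge0$. Let $r+\gamma$ be the limit inferior, as $n\to\infty$, of the infimum of the equilibrium revenue per buyer. There is a vector $\mathbf x\in[0,q]^m$ such that
\begin{itemize}
\item[(a)] $x_h=0$ if $m[W\mathbf x]_h>\Delta_h$, and $x_h=q$ if $m[W\mathbf x]_h<\Delta_h$;
\item[(b)] $\frac1m\sum_h\Delta_h(q-x_h)\le\gamma$.
\end{itemize}
\end{lemma}
Here $x_h$ is the fraction of block $h$ that buys early. The lemma implies that $\Plo(E)>0$. Otherwise, for every common markup $\Delta>0$, part (b) would give $\mathbf x=q\one$ and part (a) would give $mq\din_h\le\Delta$ for all $h$, so that $E=0$.

\section{Buyers' Equilibrium and Network Structure}\label{sec:structure}
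This section contains our two main tools. The first describes the networks on which every markup can fail.

\begin{proposition}[Ordering]\label{prop:order}
Let $a=16\,\Plo(E)/q^2$. The blocks can be numbered so that
\begin{equation}\label{eq:order}
\sum_{k\ge s}W_{hk}\le\frac as\qquad\text{for all }1\le s\le h\le m .
\end{equation}
\end{proposition}

With this numbering, call an edge from $k$ to $h$ \emph{upward} if $h\le k$. Taking $s=h$ in Eq.~\eqref{eq:order} bounds the weight of the upward edges:
\begin{equation}\label{eq:up}
\sum_{h\le k}W_{hk}\le aH_m .
\end{equation}
Taking $s=\min I$ and using $|I|\le\max I$ bounds the weight within one scale:
\begin{equation}\label{eq:scale}
W(I\to I)\le a\rho\qquad\text{if }I\subseteq[m]\cap[y,\rho y]\text{ for some }y>0 .
\end{equation}
The remaining edges point downward across scales. They can be bounded from both ends of the ordering when the imbalance is bounded.

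\begin{lemma}\label{lem:layers}
Let $E$ be $\kappa$-balanced, let $\ell\ge0$ be an integer, and let $\rho_{-\ell},\dots,\rho_\ell\ge1$ have product at least $m$. Then
\[
w(E)\le a\sum_{j=-\ell}^{\ell}\kappa^{|j|}(\rho_j+H_m).
\]
\end{lemma}

The second tool applies to every horizon and every price sequence. Let $\hat p_t=\min_{t'\ge t}p_{t'}$ be the lowest price still available in round $t$. This sequence is non-decreasing. Network terms can only grow with time, so in equilibrium purchases occur only in rounds with $p_t=\hat p_t$.

\begin{definition}
Let $\beta>0$ and $0<\theta<1$. A set $S$ of blocks is a \emph{$\beta$-clique} if $W_{kk'}\ge\beta$ for all $k,k'\in S$, including $k=k'$. A block $h$ is \emph{$\theta$-shielded} from the $\beta$-clique $S$ if $W_{hk}\le\theta\beta$ for all $k\in S$.
\end{definition}

A clique buys only as fast as the price rises. The next lemma is an inequality version of the indifference condition in \citet[Lemma~1]{MMO}.

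\begin{lemma}\label{lem:clique}
Let $S$ be a $\beta$-clique, let $g=m^2\beta/n$, and let $N_t$ be the number of buyers in the blocks of $S$ who buy before round $t$. In every equilibrium there is a random variable $\xi\ge0$ with $\Ex[\xi]\le m^2\beta(T+2\sqrt n)/n$ such that, almost surely,
\[
gN_t\le\hat p_t-\hat p_1+\xi\qquad\text{for all }t\in[T].
\]
\end{lemma}

\begin{proposition}[Shielding]\label{prop:shield}
Let $h$ be $\theta$-shielded from $S$, and let $e_h=\sum_{k\notin S}W_{hk}$. In every equilibrium, each buyer $i\in G_h$ satisfies
\[
\Ex[Z_i]\le\frac{me_h}{1-\theta}+o(1).
\]
For fixed $E$ and $T$, the error term tends to zero as $n\to\infty$, uniformly over prices, equilibria, and buyers.
\end{proposition}

By Lemma~\ref{lem:pay}, any block $h$ contributes at most $r/m+\din_h$ to the revenue per buyer. A shielded block contributes at most
\begin{equation}\label{eq:contrib}
\frac rm+\frac{e_h}{1-\theta}+o(1).
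\end{equation}
The weight that it receives from $S$ has disappeared from the bound. The next example uses this to show that equal in-degrees cannot be relaxed to nearly equal in-degrees.

\begin{example}\label{ex:star}
Fix $\beta>0$ and $0<\theta<1$. Let $W_{11}=\beta$, and let $W_{h1}=\theta\beta$ and $W_{hh}=\eta$ for $h\ge2$.
\begin{itemize}
\item If $\eta=(1-\theta)\beta$, all in-degrees equal $\beta$. With the common markup $\Delta=mq\beta/2$, Lemma~\ref{lem:two}(a) forces $x_1=q/2$ and then $x_h=q/2$ for all $h$. Part (b) gives $\Plo(E)\ge q^2w(E)/4$.
\item If $\eta=(1-\theta)\beta/m$, all in-degrees lie in $[\theta\beta,\beta]$. Every block $h\ge2$ is $\theta$-shielded from $\{1\}$, so Eq.~\eqref{eq:contrib} gives
\[
\Pup(E)\le\beta+\frac{(m-1)\eta}{1-\theta}\le2\beta\le\frac{2w(E)}{\theta m}.
\]
\end{itemize}
For $\theta$ close to $1$ the two networks are arbitrarily close, yet their gains differ by a factor of order $m$. For uniform valuations and small $\beta$, the second network satisfies every part of Assumption~1 of \citet{MMO} except Eq.~\eqref{eq:assump}.
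\end{example}

\section{Optimal Revenue in the Worst Case}\label{sec:main}
\begin{theorem}\label{thm:main}
Define $L(m)$ for four classes of networks on $m$ equal blocks:
\begin{center}
\begin{tabular}{c|cccc}
class & regular & symmetric & balanced & arbitrary\\
\hline
$L(m)$ & $1$ & $\ln m$ & $\ln^2m/\ln\ln m$ & $m$
\end{tabular}
\end{center}
There are absolute constants $c_1,c_2,m_0>0$ such that the following hold for each class, every $m\ge m_0$, and every continuous $F$ on $[0,1]$.
\begin{itemize}
\item[(a)] Every network $E$ in the class satisfies $\Plo(E)\ge c_1q^2\,w(E)/L(m)$.
\item[(b)] The class contains a network $E$, independent of $F$, such that $\|E/m\|_2\le1$ and $\Pup(\lambda E)\le c_2\,w(\lambda E)/L(m)$ for all $\lambda\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (a).} Number the blocks as in Proposition~\ref{prop:order} and write $w=w(E)$. We must show that $w=O(aL(m))$.

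For an arbitrary network, Eq.~\eqref{eq:order} with $s=1$ gives $w\le am$. For a symmetric network, Eq.~\eqref{eq:up} gives $w\le2aH_m$. For a regular network, the edges that touch a block $h<m/4$ weigh at most $w/2$. The other edges weigh at most $4a$ by Eq.~\eqref{eq:scale}, so $w\le8a$. For a balanced network, apply Lemma~\ref{lem:layers} with $\kappa=1$, $\rho_j=\ln m$, and $\ell=\lceil\ln m/(2\ln\ln m)\rceil$. This gives
\[
w\le a(2\ell+1)(\ln m+H_m)=O\big(a\ln^2m/\ln\ln m\big).
\]

\textbf{Part (b).} For regular networks, take $E=I$ and use Lemma~\ref{lem:pay}. For arbitrary networks, take the second network of Example~\ref{ex:star} with $\theta=1/2$ and $\beta$ small. One construction covers the other two classes.

\emph{The network.} Let $s=\lfloor m^{1/4}\rfloor$ and $\rho=\lceil\ln^2m\rceil$. Let $J$ be an integer with $1\le J\le\ln m/(6\ln\ln m)$, and let $\sigma\ge s/(2m)$. Partition the blocks into levels $V_0,\dots,V_J$ of sizes $s_0,\dots,s_J$. The level $V_0=[s]$ consists of the \emph{hubs}. We take $s_j=2s^2\rho^{j-1}$ for $1\le j<J$, and $V_J$ contains all remaining blocks. Since $2s^2\rho^J\le m^{5/6+o(1)}$, for large $m$ we have
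\begin{equation}\label{eq:sizes}
s_J\ge\frac m2,\qquad s_1\ge2s^2,\qquad s_j\ge\rho s_{j-1}\ge2JH_s\,s_{j-1}\quad(2\le j\le J).
\end{equation}
Make the following joins:
\begin{itemize}
\item $V_0$ to itself with weight $\sigma$, and each $V_j$ with $j\ge1$ to itself with weight $\sigma/J$;
\item each hub $h$ to $V_1$, and $V_J$ to each hub $h$, with weight $\sigma/h$;
\item $V_{j-1}$ to $V_j$ with weight $\sigma H_s$, for $2\le j\le J$.
\end{itemize}
Both degrees of hub $h$ equal $\sigma(1/s+1/h)$. For $j\ge1$, both degrees of a block in $V_j$ equal $\sigma(H_s+1/J)/s_j$. So the network is balanced, and for $J=1$ it is symmetric. Its total weight satisfies
\begin{equation}\label{eq:weight}
w\ge\sigma(J+1)H_s\ge\sigma(J+1)(\ln m)/4 .
\end{equation}
We show that $\Pup\le10\sigma$. Fix $T$, a price sequence, and an equilibrium.

\emph{Revenue from $V_1,\dots,V_J$.} The level $V_0$ is a $(\sigma/s^2)$-clique, and each entry from $V_0$ to $V_1$ is at most $\sigma/s_1$. For $j\ge2$, the level $V_{j-1}$ is a $(\sigma/(Js_{j-1}^2))$-clique, and each entry from $V_{j-1}$ to $V_j$ equals $\sigma H_s/(s_{j-1}s_j)$. By Eq.~\eqref{eq:sizes}, every block of $V_j$ is $\frac12$-shielded from $V_{j-1}$, for all $j\ge1$. The numbers $e_h$ sum to $\sigma/J$ on each of these levels. By Eq.~\eqref{eq:contrib}, these levels together contribute at most $r+2\sigma+o(1)$ to the revenue per buyer.

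\emph{Revenue from the hubs.} The network term of a buyer in $V_J$ is at most $m\sigma(H_s+1/J)/s_J\le4\sigma H_s$. Such a buyer never pays more than $c=1+4\sigma H_s$. Let $t^*$ be the first round with $\hat p_{t^*}>c$, and let $P=\hat p_{t^*}$. Every purchase before round $t^*$ is at a price of at most $c$. If there is no such round, every purchase is at such a price, and Eq.~\eqref{eq:hubs} below is immediate.

From round $t^*$ on, nobody in $V_J$ buys. So the network term available to a hub buyer can grow by at most $b=m\sigma/s$, the most that she can receive from $V_0$. Fix a buyer in hub $h$. Let $\tau$ be her purchase round, and let $\mathcal B$ be the event that she buys in round $t^*$ or later. Let $Y$ be her valuation plus the network term available to her in round $t^*$. If she is still in the market in that round, she can secure $(Y-P)^+$ by buying in a cheapest remaining round or never buying. Therefore
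\[
\Ex[(Y+b-p_\tau)\one_{\mathcal B}]\ge\Ex[(Y-P)\one_{\mathcal B}],
\qquad\text{and so}\qquad \Ex[(p_\tau-P)\one_{\mathcal B}]\le b .
\]
On $\mathcal B$ we also have $P\le p_\tau\le1+b+m\sigma/h$, because she does not buy at negative utility. Let $P'=(P-1-b)^+$. Her expected payment is then at most
\[
c+b+P\,\mathbb P[\mathcal B]\le c+1+2b+P'\,\one\{hP'\le m\sigma\}.
\]
The last term sums to at most $m\sigma$ over $h\in[s]$. Hence the hubs contribute at most
\begin{equation}\label{eq:hubs}
\frac sm(c+1+2b)+\sigma=\frac{2s}m+\frac{4sH_s}m\,\sigma+3\sigma\le8\sigma
\end{equation}
to the revenue per buyer, where we used $\sigma\ge s/(2m)$ and $4sH_s\le m$.

\emph{Conclusion.} We have shown that $\Pup\le10\sigma$. By Eq.~\eqref{eq:weight}, $\Pup\le40w/((J+1)\ln m)$. Take $J=1$ for the symmetric class and $J=\lfloor\ln m/(6\ln\ln m)\rfloor$ for the balanced class.

It remains to check the norm. A join of $S$ to $S'$ with weight $f$ contributes $f^2/(|S||S'|)$ to $\|W\|_F^2$. Since $s_j\ge2s^2$ for all $j\ge1$, for large $m$ we get
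\[
\|W\|_F^2\le\sigma^2\Big(\frac1{s^2}+\frac1{s^2}\sum_{h\ge1}\frac1{h^2}+\frac{2JH_s^2}{4s^4}\Big)\le\frac{4\sigma^2}{s^2}.
\]
For $\sigma=s/(2m)$ this gives $\|E/m\|_2=m\|W\|_2\le1$. Larger values of $\sigma$ give the multiples $\lambda E$.
\end{proof}

Theorem~\ref{thm:main} has the following implications.
\begin{itemize}
\item Longer horizons, subsidies, and favorable equilibrium selection improve the worst-case guarantee in each class by at most a factor $O(1/q^2)$.
\item Balanced networks are strictly worse than symmetric ones in the worst case. In a symmetric network, every downward edge has an upward twin. In a balanced network, one upward edge can offset a downward path through $\Theta(\log m/\log\log m)$ shielded levels.
\item The losses occur even when $I-E/m$ is positive semidefinite as a quadratic form. This is the condition on the network under which \citet{MMO} study price discrimination.
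\end{itemize}

\section{The Effect of Imbalance}\label{sec:imbalance}
We now describe the range between balanced and arbitrary networks. Given $\kappa>1$, let $\ell\ge0$ be the integer with $\kappa^{\ell^2}<m\le\kappa^{(\ell+1)^2}$, and define
\begin{equation}\label{eq:Gamma}
J=2\ell+1,\qquad\Gamma=\big(m\,\kappa^{\ell(\ell+1)}\big)^{1/J}.
\end{equation}

\begin{theorem}\label{thm:kappa}
Let $m\ge2$ and $\kappa>1$, and let $F$ be continuous on $[0,1]$.
\begin{itemize}
\item[(a)] Every $\kappa$-balanced network on $m$ equal blocks satisfies
\[
\Plo(E)\ge\frac{q^2}{16J(1+H_m)}\cdot\frac{w(E)}{\Gamma}.
\]
\item[(b)] If $J\le m/2$, there is a $\kappa$-balanced network $E$ on $m$ equal blocks, independent of $F$, such that
\[
\Pup(\lambda E)\le32J^2\cdot\frac{w(\lambda E)}{\Gamma}\qquad\text{for all }\lambda>0 .
\]
\end{itemize}
In particular, for fixed $\kappa$ and $F$, the worst-case loss factor of $\kappa$-balanced networks is $\exp\big(\sqrt{\ln\kappa\,\ln m}\pm O(\log\log m)\big)$ as $m\to\infty$.
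\end{theorem}

\begin{proof}
The choice of $\ell$ gives $\kappa^\ell<\Gamma\le\kappa^{\ell+1}$. Consider the $J$ numbers $\Gamma\kappa^{-|j|}$, for $-\ell\le j\le\ell$. They exceed $1$, and their product is $\Gamma^J\kappa^{-\ell(\ell+1)}=m$.

\textbf{Part (a).} Lemma~\ref{lem:layers} with $\rho_j=\Gamma\kappa^{-|j|}$ gives $w(E)\le aJ(\Gamma+\kappa^\ell H_m)\le aJ\Gamma(1+H_m)$.

\textbf{Part (b).} List the same numbers, in order, as $\mu_1,\dots,\mu_J$, and let $\mu_0=\mu_{J+1}=1$. Consecutive terms differ by a factor of at most $\kappa$. Let $y_j=\mu_0\mu_1\cdots\mu_j$, so that $1\le y_j\le y_J=m$. Partition the blocks into levels $V_0,\dots,V_J$ of sizes
\[
s_j=\Big\lceil\frac{y_j}{4J}\Big\rceil\quad(0\le j<J),\qquad s_J=m-\sum_{j<J}s_j\ge m-\frac m4-J\ge\frac m4 .
\]
Then $y_j/(4J)\le s_j\le y_j$ for all $0\le j\le J$. Let $f_j=\mu_j/(8J)$. Join each level to itself with weight $1$. Join $V_{j-1}$ to $V_j$ with weight $f_j$ for $1\le j\le J$, and join $V_J$ to $V_0$ with weight $f_0=f_{J+1}$.

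A block in $V_j$ has in-degree $(1+f_j)/s_j$ and out-degree $(1+f_{j+1})/s_j$, so the network is $\kappa$-balanced. Its total weight is at least $\max_jf_j=\Gamma/(8J)$. For $1\le j\le J$, the level $V_{j-1}$ is a $(1/s_{j-1}^2)$-clique, and
\[
2f_js_{j-1}\le\frac{\mu_jy_{j-1}}{4J}=\frac{y_j}{4J}\le s_j,
\qquad\text{that is,}\qquad
\frac{f_j}{s_{j-1}s_j}\le\frac1{2s_{j-1}^2}.
\]
So every block of $V_j$ is $\frac12$-shielded from $V_{j-1}$. This property is preserved when $E$ is multiplied by $\lambda$. We use Eq.~\eqref{eq:contrib} for $V_1,\dots,V_J$ and the in-degree bound for $V_0$, and obtain
\[
\Pup(\lambda E)\le\lambda(1+f_0+2J)\le4J\lambda\le32J^2\,w(\lambda E)/\Gamma .
\]

For the last claim, let $z=\sqrt{\ln m/\ln\kappa}\in(\ell,\ell+1]$. Eq.~\eqref{eq:Gamma} gives
\[
\sqrt{\ln\kappa\,\ln m}-\ln\Gamma=\frac{(z-\ell)(\ell+1-z)}{J}\,\ln\kappa\in\Big[0,\frac{\ln\kappa}{4J}\Big].
\]
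For fixed $\kappa$ we have $J=O(\sqrt{\log m})$, and the claim follows from (a) and (b).
\end{proof}

We note three consequences.
\begin{itemize}
\item The effect of imbalance is one-sided. By Lemma~\ref{lem:pay} and the bound $w\le8a$, no network gains more than $128/q^2$ times as much as a regular network of the same total weight. For every fixed $\kappa>1$, some $\kappa$-balanced networks gain less by a factor that exceeds every power of $\log m$.
\item This does not contradict the second-order comparison in \citet{MMO}. Their comparison is made near $E=I$, and it favors networks whose influential blocks are themselves little influenced. They also observe that an influential block with a high in-degree tends to delay. Our results give the largest possible cost of such delay.
\item Part (b) holds for arbitrarily weak network effects. Its proof bounds the network terms that buyers receive, so the missing benefits do not go to the buyers either.
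\end{itemize}

\section{Price Discrimination}\label{sec:disc}
Suppose now that the seller can offer each block its own pair of prices. Define $\Pi^{\mathrm d}(E)$ in the same way as $\Plo(E)$, with the supremum taken over all such pairs.

\begin{proposition}\label{prop:disc}
Every network satisfies $q^2w(E)/8\le\Pi^{\mathrm d}(E)\le w(E)$.
\end{proposition}

By Lemma~\ref{lem:pay}, the upper bound also holds for any number of rounds and any equilibrium. So the total weight determines the gain of a discriminating seller up to a factor $8/q^2$, and the losses that grow with $m$ are due to anonymity.

\begin{corollary}\label{cor:disc}
Fix $F$. The supremum of the revenue ratio $(r+\Pi^{\mathrm d}(E))/(r+\Pup(E))$ over networks on $m$ equal blocks is $\Theta(1)$ for regular networks, $\Theta(\log m)$ for symmetric networks, $\Theta(\log^2m/\log\log m)$ for balanced networks, and $\Theta(m)$ for arbitrary networks. For $\kappa$-balanced networks with fixed $\kappa>1$, it is $\exp(\sqrt{\ln\kappa\,\ln m}\pm O(\log\log m))$.
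\end{corollary}

This ratio compares total revenues and is at most $1+w(E)/r$. The lower bounds in Corollary~\ref{cor:disc} therefore need strong network effects, although the corresponding bounds for gains do not.

\section{Conclusion}\label{sec:conclusion}
We have determined how much of the weight of a block network an anonymous committed price sequence can be guaranteed to collect in a large market. The answer is tight up to constant factors for regular, symmetric, balanced, and arbitrary networks, and up to powers of $\log m$ for each fixed level of imbalance. Two prices attain these guarantees.

Three questions remain open. The first is to remove the logarithmic gap in Theorem~\ref{thm:kappa}. The second concerns our symmetric and balanced examples, in which the network term of a hub buyer can far exceed her valuation. The rates for these two classes may be smaller if all network terms are bounded by a constant. The third is whether horizons comparable to the number of buyers, for which the error in Lemma~\ref{lem:clique} does not vanish, allow the seller to do better.

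\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:pay}}
Fix the strategies of the other buyers. For buyer $i$ with valuation $v$, let $\chi(v)$ be her probability of buying, and let $\phi(v)$ be her expected payment minus her expected network term. Her expected utility is $U(v)=v\chi(v)-\phi(v)\ge0$. Valuations are independent, so by playing the strategy of valuation $v'$ she would obtain $v\chi(v')-\phi(v')$. Hence $U(v)\ge U(v')+(v-v')\chi(v')$ for all $v,v'$. It follows that $\chi$ is non-decreasing and $U(v)=U(0)+\int_0^v\chi(y)\,dy$. At every continuity point of $\chi$, and so almost surely,
\[
\phi(v)\le\int_0^v(\chi(v)-\chi(y))\,dy=\int_{(0,v]}y\,d\chi(y).
\]
Taking expectations gives $\Ex[\phi(v_i)]\le\int y(1-F(y))\,d\chi(y)\le r$. The argument does not use the prices faced by other buyers. Finally, $Z_i\le m\din_h$ for $i\in G_h$, and averaging over buyers gives $\Pup(E)\le w(E)$. \qed

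\subsection*{Proof of Lemma~\ref{lem:two}}
Take a sequence of equilibria, with $n\to\infty$, whose revenue per buyer tends to $r+\gamma$. Pass to a subsequence along which the expected fraction of each block $h$ that buys in round 1 converges to some $x_h$. Only buyers with $v_i\ge p^*$ buy in round 1, so $x_h\le q$. Let $y_h=m[W\mathbf x]_h$.

For $i\in G_h$, let $Y_i$ be the network term available to her in round 2. First-round decisions are independent. So $Y_i$ is independent of $v_i$ and of her own decision, its variance is $O(1/n)$, and its mean tends to $y_h$, uniformly in $i$. Buying in round 1 gives her $v_i-p^*$. Waiting gives her
\[
\Ex\big[(v_i-p^*+Y_i-\Delta_h)^+\mid v_i\big]=(v_i-p^*+y_h-\Delta_h)^++o(1),
\]
uniformly in $i$ and $v_i$.

If $y_h>\Delta_h$, waiting is strictly better for every valuation when $n$ is large, so $x_h=0$. If $y_h<\Delta_h$, then for each $\epsilon>0$ and large $n$, buying in round 1 is strictly better for all $v_i\ge p^*+\epsilon$. Since $F$ is continuous, $x_h=q$. This proves (a).

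If $y_h\ge\Delta_h$, a buyer with $v_i\ge p^*+\epsilon$ who has waited buys in round 2 with probability tending to one. So the expected fraction of block $h$ that buys in round 2 has limit inferior at least $q-x_h$. The same holds if $y_h<\Delta_h$, since then $q-x_h=0$. Therefore
\[
r+\gamma\ge\frac1m\sum_h\big(p^*x_h+(p^*+\Delta_h)(q-x_h)\big)=r+\frac1m\sum_h\Delta_h(q-x_h),
\]
which proves (b). \qed

\subsection*{Proof of Proposition~\ref{prop:order}}
For each integer $j\ge0$, apply Lemma~\ref{lem:two} with the common markup $\Delta=2m\Plo(E)/(q2^j)$, and note that $\gamma\le\Plo(E)$. Let $\mathbf x$ be the resulting vector, and let $K_j=\{h:x_h<q/2\}$. Part (b) gives $\sum_h(q-x_h)\le2^jq/2$, so $|K_j|\le2^j-1$. If $h\notin K_j$, then $x_h>0$, and part (a) gives $m[W\mathbf x]_h\le\Delta$. Hence
\begin{equation*}
\sum_{k\notin K_j}W_{hk}\le\frac{2\Delta}{mq}=\frac a{2^{j+2}}\qquad\text{for all }h\notin K_j .\tag{A.1}
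\end{equation*}
Number the blocks in order of the first $j$ for which they belong to $K_j$. Break ties arbitrarily, and put blocks that belong to no $K_j$ last. Every block in $K_j$ receives a number of at most $\sum_{i\le j}(2^i-1)\le2^{j+1}-2$.

Given $s\ge1$, choose $j\ge0$ with $2^{j+1}-1\le s<2^{j+2}-1$. No block numbered $s$ or higher belongs to $K_j$. So for $h\ge s$, Eq.~(A.1) gives $\sum_{k\ge s}W_{hk}\le a/2^{j+2}\le a/s$. \qed

\subsection*{Proof of Lemma~\ref{lem:layers}}
Number the blocks as in Proposition~\ref{prop:order}. Let $y_{-\ell-1}=1$ and $y_j=\rho_jy_{j-1}$ for $-\ell\le j\le\ell$. Let $I_j=[m]\cap(y_{j-1},y_j]$, and add block $1$ to $I_{-\ell}$. These sets, some of which may be empty, partition $[m]$ because $y_\ell\ge m$. By Eqs.~\eqref{eq:up} and~\eqref{eq:scale}, the edges that are upward or have both ends in $I_j$ weigh at most
\[
b_j=a(\rho_j+H_m).
\]
Let $A_j=\bigcup_{i\le j}I_i$ and $B_j=\bigcup_{i\ge j}I_i$, with $A_{-\ell-1}=B_{\ell+1}=\emptyset$.

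An edge with head in $A_j$ has its tail in $A_{j-1}$, or has both ends in $I_j$, or is upward. Therefore
\[
\dout(A_j)\le\kappa\,\din(A_j)\le\kappa\big(\dout(A_{j-1})+b_j\big).
\]
Iterating from $j=-\ell$ to $j=-1$ gives $\dout(A_{-1})\le\sum_{j=1}^\ell\kappa^jb_{-j}$.

An edge with tail in $B_j$ has its head in $B_{j+1}$, or has both ends in $I_j$, or is upward. Therefore
\[
\din(B_j)\le\kappa\,\dout(B_j)\le\kappa\big(\din(B_{j+1})+b_j\big).
\]
Iterating from $j=\ell$ down to $j=1$ gives $\din(B_1)\le\sum_{j=1}^\ell\kappa^jb_j$.

Finally, every edge has its tail in $A_{-1}$, or has its head in $B_1$, or has both ends in $I_0$, or is upward. So $w(E)\le\dout(A_{-1})+\din(B_1)+b_0\le\sum_j\kappa^{|j|}b_j$. \qed

\subsection*{Proof of Lemma~\ref{lem:clique}}
All sums below run over buyers in the blocks of $S$. For two distinct such buyers, $g_{ij}\ge g$. Fix a round $t<T$ and a public history that is reached with positive probability at the start of this round. The probability of this history given the valuations is a product with one factor for each buyer. So, conditional on the history, the valuations are independent, and so are the decisions in round $t$. Let $\pi_{jt}$ be the conditional probability that $j$ buys in round $t$. It is zero if she has already left.

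Suppose that $\pi_{it}>0$ for a buyer $i$ in the blocks of $S$. Instead of buying in round $t$, she could buy in a cheapest later round, whatever happens in between. This raises her payment by $\hat p_{t+1}-p_t\le\hat p_{t+1}-\hat p_t$. Purchases are irreversible, so it raises her expected network term by at least $g\sum_{j\ne i}\pi_{jt}$, however the others react. The deviation is not profitable and $\pi_{it}\le1$, so
\begin{equation*}
g\sum_j\pi_{jt}\le g+\hat p_{t+1}-\hat p_t .\tag{A.2}
\end{equation*}
Eq.~(A.2) also holds if all $\pi_{jt}$ are zero.

The process $M_t=N_t-\sum_{t'<t}\sum_j\pi_{jt'}$ is a martingale with $M_1=0$. By conditional independence, $M_{t+1}-M_t$ has conditional variance at most $\sum_j\pi_{jt}$. Thus $\Ex[M_T^2]\le\Ex[N_T]\le n$, and Doob's $L^2$ inequality gives $\Ex[\max_t|M_t|]\le2\sqrt n$. Summing Eq.~(A.2) over the rounds before $t$ proves the lemma with $\xi=g(T+\max_t|M_t|)$. \qed

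\subsection*{Proof of Proposition~\ref{prop:shield}}
Let $\mathcal B$ be the event that $i$ buys, and let $\tau$ be her purchase round. She can secure $(v_i-\hat p_1)^+$ by buying in a cheapest round or never buying. Hence
\[
\Ex[(v_i-p_\tau)\one_{\mathcal B}]+\Ex[Z_i]\ge\Ex[(v_i-\hat p_1)^+]\ge\Ex[(v_i-\hat p_1)\one_{\mathcal B}],
\]
which gives $\Ex[(p_\tau-\hat p_1)\one_{\mathcal B}]\le\Ex[Z_i]$.

Each buyer in the blocks of $S$ contributes at most $\theta g$ to her network term. All other buyers together contribute at most $me_h$. By Lemma~\ref{lem:clique}, on $\mathcal B$ we have
\[
Z_i\le me_h+\theta gN_\tau\le me_h+\theta(p_\tau-\hat p_1)+\theta\xi .
\]
Since $Z_i=0$ outside $\mathcal B$, taking expectations gives $\Ex[Z_i]\le me_h+\theta\,\Ex[Z_i]+\theta\,\Ex[\xi]$. Therefore
\[
\Ex[Z_i]\le\frac{me_h}{1-\theta}+\frac{\theta m^2\beta}{1-\theta}\cdot\frac{T+2\sqrt n}{n},
\]
as claimed. \qed

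\subsection*{Proof of Proposition~\ref{prop:disc}}
The upper bound follows from Lemma~\ref{lem:pay}. For the lower bound, let $w_0=\sum_hW_{hh}$ and $w_1=w(E)-w_0$. We give two policies.

The first offers block $h$ the prices $(p^*,p^*+\Delta_h)$ with $\Delta_h=mqW_{hh}/2$. If $W_{hh}>0$, then Lemma~\ref{lem:two}(a) implies $x_h\le q/2$. By part (b), the gain is at least $q^2w_0/4$.

For the second, choose $S\subseteq[m]$ with $W(S\to[m]\setminus S)\ge w_1/4$. Such a set exists, because a uniformly random set achieves this value in expectation. Offer the blocks in $S$ the price $p^*$ in round 1 and a prohibitive price in round 2. Offer each block $h\notin S$ a prohibitive price in round 1 and the price $p^*+mq\sum_{k\in S}W_{hk}$ in round 2. In every equilibrium, the buyers in the blocks of $S$ almost surely buy exactly when $v_i>p^*$. By the law of large numbers, the network term available in round 2 to a buyer in block $h\notin S$ converges in probability to her markup. So the fraction of each block that buys tends to $q$, and the gain tends to $q^2W(S\to[m]\setminus S)\ge q^2w_1/4$.

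The better of the two policies gains at least $q^2w(E)/8$. \qed

\subsection*{Proof of Corollary~\ref{cor:disc}}
Since $\Pi^{\mathrm d}(E)\le w(E)$ and $\Plo(E)\le\Pup(E)\le w(E)$, the ratio is at most $w(E)/\Plo(E)$. The upper bounds follow from Theorems~\ref{thm:main}(a) and~\ref{thm:kappa}(a).

For the lower bounds, take a network $E$ from Theorem~\ref{thm:main}(b) or~\ref{thm:kappa}(b). It satisfies $\Pup(\lambda E)\le\lambda w(E)/\Lambda$ for all $\lambda\ge1$, with $\Lambda=L(m)/c_2$ or $\Lambda=\Gamma/(32J^2)$ respectively. By Proposition~\ref{prop:disc}, the ratio for $\lambda E$ is at least
\[
\frac{r+q^2\lambda w(E)/8}{r+\lambda w(E)/\Lambda},
\]
which tends to $q^2\Lambda/8$ as $\lambda\to\infty$. \qed

\begin{thebibliography}{99}
\bibitem[AhmadiPourAnari et~al.(2013)]{Anari}
N.~AhmadiPourAnari, S.~Ehsani, M.~Ghodsi, N.~Haghpanah, N.~Immorlica, H.~Mahini, and V.~Mirrokni. Equilibrium pricing with positive externalities. \emph{Theoretical Computer Science}, 476:1--15, 2013.

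\bibitem[Akhlaghpour et~al.(2010)]{Akh}
H.~Akhlaghpour, M.~Ghodsi, N.~Haghpanah, V.~Mirrokni, H.~Mahini, and A.~Nikzad. Optimal iterative pricing over social networks. In \emph{Proceedings of WINE}, 2010.

\bibitem[Bergemann et~al.(2019)]{BCW}
D.~Bergemann, F.~Castro, and G.~Weintraub. Third-degree price discrimination versus uniform pricing. arXiv:1912.05164, 2019.

\bibitem[Bramoull\'e and Kranton(2007)]{BK}
Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135, 2007.

\bibitem[Candogan et~al.(2012)]{CBO}
O.~Candogan, K.~Bimpikis, and A.~Ozdaglar. Optimal pricing in networks with externalities. \emph{Operations Research}, 60(4):883--905, 2012.

\bibitem[Eden et~al.(2017)]{EEF}
A.~Eden, T.~Ezra, and M.~Feldman. Pricing social goods. arXiv:1706.10009, 2017.

\bibitem[Fainmesser and Galeotti(2016)]{FG}
I.~P. Fainmesser and A.~Galeotti. Pricing network effects. \emph{Review of Economic Studies}, 83, 2016.

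\bibitem[Feldman et~al.(2013)]{FKLP}
M.~Feldman, D.~Kempe, B.~Lucier, and R.~Paes Leme. Pricing public goods for private sale. In \emph{Proceedings of EC}, 2013. arXiv:1305.0085.

\bibitem[Gale(1995)]{Gale}
D.~Gale. Dynamic coordination games. \emph{Economic Theory}, 5, 1995.

\bibitem[Hartline et~al.(2008)]{HMS}
J.~Hartline, V.~Mirrokni, and M.~Sundararajan. Optimal marketing strategies over social networks. In \emph{Proceedings of WWW}, 2008.

\bibitem[Huang et~al.(2013)]{HMSSY}
H.~Huang, J.~Ma, A.~Shapira, B.~Sudakov, and R.~Yuster. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. \emph{Combinatorics, Probability and Computing}, 22, 2013.

\bibitem[Huang et~al.(2022)]{HMW}
J.~Huang, A.~Mani, and Z.~Wang. The value of price discrimination in large social networks. \emph{Management Science}, 68, 2022.

\bibitem[Makhdoumi et~al.(2017)]{MMO}
A.~Makhdoumi, A.~Malekian, and A.~Ozdaglar. Strategic dynamic pricing with network effects. arXiv:1706.01131, 2017.

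\bibitem[Malueg and Snyder(2006)]{MS}
D.~A. Malueg and C.~M. Snyder. Bounding the relative profitability of price discrimination. \emph{International Journal of Industrial Organization}, 24:995--1011, 2006.

\bibitem[Myerson(1981)]{Myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Riley and Zeckhauser(1983)]{RZ}
J.~Riley and R.~Zeckhauser. Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics}, 98(2):267--289, 1983.
\end{thebibliography}

\end{document}
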